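# A Short Proof that a Nonmonotone Line Search with Occasional Corrections Avoids the Maratos Effect in Equality Constrained Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Panier and Tits combined a nonmonotone line search with a second order correction, computed only when the full sequential quadratic programming step is rejected. For equality constrained problems they proved that their method converges two-step superlinearly and computes only finitely many corrections. Their hypotheses include a compact level set, independent constraint gradients, a large enough penalty parameter, second order sufficiency, and bounded, uniformly positive definite Hessian approximations that satisfy Powell's projected condition.

We give a short, self-contained proof under the same hypotheses. All errors are measured against the excess of the merit function over its value at the solution. On that scale a single inequality accounts for the acceptance of both the corrected and the uncorrected step, and the rate of convergence is a by-product. The proof needs two continuous derivatives instead of three, and a line search that remembers two merit values instead of four. An example shows that one value is not enough.

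**Key words:** sequential quadratic programming, exact penalty function, nonmonotone line search, Maratos effect.

**AMS subject classifications:** 90C30, 90C55, 65K10.

## 1. Introduction.

We are concerned with the problem

$$\min f(x)\quad\text{s.t.}\quad h(x)=0, \tag{P}$$

with $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ smooth. Sequential quadratic programming (SQP) methods for (P) are commonly globalized, following Han [8], by a line search on

$$w(x)=f(x)+r\|h(x)\|_1 .$$

Maratos [10] observed that such a search can reject the unit step however near the solution the iterate is. The classical remedies are the watchdog technique [3] and the second order correction of Mayne and Polak [11]. Panier and Tits [12] proposed to test the SQP step against the largest of the last four values of $w$, in the manner of Grippo, Lampariello and Lucidi [7], and to correct the step only if it fails. Their main result is that, under the assumptions listed in Section 3, it fails only finitely often [12, Theorem 3.8]. They state their algorithm for general constraints but prove their theorems for (P), which is also our setting. Later work deals with related algorithms. Zhou and Tits [14] use three merit values for minimax problems; other nonmonotone schemes appear in [6], [9]; and [1] gives a recent overview together with a different remedy.

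The proof in [12] has three stages. First, a second order expansion of $w$ along the search arc, taken from Mayne and Polak, shows that the corrected step is accepted. Next, a modification of Powell's theorem [13] gives two-step superlinear convergence. Finally, a new series of expansions uses this rate to compare $w$ at the uncorrected trial point with $w(x_{k-3})$. The proof also calls on an argument from [7], on a theorem of Robinson about isolated stationary points, and on a growth lemma from [3].

Our argument works instead with the gap $\phi(x)=w(x)-w(x^*)$, which near the solution $x^*$ is of the exact order of $\|x-x^*\|^2+\|h(x)\|$. A unit step from $x_k$, corrected or not, leads to a point $y_k$ with

$$\phi(y_k)=O(\|x_k-x^*\|^2),\qquad \|y_k-x^*\|^2=o(\phi(x_k)). \tag{1.1}$$

Moreover, the line search accepts any trial point whose gap is negligible compared with the largest gap in its memory. The corrected point qualifies, so the stepsize is eventually one. Then (1.1) gives, for the SQP direction $d_k$,

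$$\phi(x_k+d_k)=O(\|x_k-x^*\|^2)=o(\phi(x_{k-1})),$$

so the uncorrected point qualifies too. This is the main theorem. Chaining the two estimates in the opposite order gives the two-step rate. The expansion along the arc, the final series of expansions and Robinson's theorem are no longer needed, and everything else is proved below from Taylor's formula, compactness and linear algebra.

Several ingredients are classical. Theorem 3.2 rearranges the argument of [7]. Quadratic growth of $w$, and its use in accepting a step against an earlier merit value, come from [3]. Two-sided bounds on the gap, close to Lemma 3.3, were used by Byrd and Nocedal [2]. Lemma 3.5 consists of the standard estimates that underlie [11] and [13]. Deducing acceptance of the unit step from the accuracy of the trial point is familiar in unconstrained minimization; see, e.g., [5]. Our contribution is the reduction of the whole local analysis to (1.1) and one acceptance inequality, along with the shorter memory that this allows.

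Section 2 recalls the algorithm and Section 3 contains the proofs. Section 4 shows by example that neither the memory nor the correction can be removed. Section 5 closes with a few comments.

## 2. The algorithm.

Unmarked norms are Euclidean. Let $A(x)$ be the Jacobian of $h$, and write $h_k=h(x_k)$ and $A_k=A(x_k)$. A point $x$ is a *KKT point* if $h(x)=0$ and $\nabla f(x)+A(x)^T\lambda=0$ for some $\lambda$.

Given $x_k$ and a symmetric positive definite matrix $H_k$, put $q_k(d)=\frac12\langle d,H_kd\rangle+\langle\nabla f(x_k),d\rangle$. The direction $d_k$ minimizes $q_k(d)$ subject to $h_k+A_kd=0$. Together with its multiplier $\lambda_k$, it is characterized by

$$H_kd_k+\nabla f(x_k)+A_k^T\lambda_k=0,\qquad h_k+A_kd_k=0. \tag{2.1}$$

The correction $s_k$ is the solution of

$$\min_s\ q_k(d_k+s)\quad\text{s.t.}\quad h(x_k+d_k)+A_ks=0. \tag{2.2}$$

In the analysis, $s_k$ denotes this solution whether or not the algorithm computes it. Set

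$$\Delta_k=r\|h_k\|_1-\langle\nabla f(x_k),d_k\rangle .$$

By (2.1), the linearized merit function, denoted $\hat w(x_k;td_k)$ in [12], is

$$f(x_k)+t\langle\nabla f(x_k),d_k\rangle+r\|h_k+tA_kd_k\|_1=w(x_k)-t\Delta_k,\qquad 0\le t\le1. \tag{2.3}$$

For an integer $N\ge0$, let

$$W_k=\max\{w(x_{k-i}) : 0\le i\le\min(k,N)\}.$$

The method of [12] is the case $N=3$ of the following.

**Algorithm 2.1.**

*Parameters.* $\alpha\in(0,\frac12)$, $\beta\in(0,1)$, $r>0$, $N\ge 0$.

*Data.* A point $x_0$ and a symmetric positive definite $H_0$. Initially $k=0$.

*Step 1. Direction.* Obtain $d_k$ from (2.1), and terminate if it is zero.

*Step 2. Full step test.* If

$$w(x_k+d_k)\le W_k-\alpha\Delta_k, \tag{2.4}$$

put $t_k=1$ and $x_{k+1}=x_k+d_k$, and go to Step 4.

*Step 3. Arc search.* Compute $s_k$. Put $\tilde d_k=s_k$ if $s_k$ exists and $\|s_k\|\le\|d_k\|$, and $\tilde d_k=0$ otherwise. Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that

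$$w(x_k+td_k+t^2\tilde d_k)\le W_k-\alpha t\Delta_k, \tag{2.5}$$

and put $x_{k+1}=x_k+t_kd_k+t_k^2\tilde d_k$.

*Step 4. Update.* Choose a symmetric positive definite $H_{k+1}$, replace $k$ by $k+1$, and return to Step 1. □

## 3. Convergence analysis.

### 3.1. Global convergence.

The following hypotheses of [12] are in force throughout Section 3.

**A1.** $f$ and $h$ are of class $C^1$.

**A2.** $\Omega=\{x: w(x)\le w(x_0)\}$ is compact.

**A3.** $A(x)$ has rank $m$ for every $x$.

**A4.** The eigenvalues of all the $H_k$ lie in a fixed interval $[\sigma_1,\sigma_2]$ with $\sigma_1>0$.

**A5.** $\|\lambda_k\|_\infty\le r$ for all $k$.

For $x\in\Omega$ and $H$ symmetric with eigenvalues in $[\sigma_1,\sigma_2]$, the matrices

$$M(x,H)=\begin{pmatrix}H&A(x)^T\\A(x)&0\end{pmatrix}$$

are nonsingular and form a compact set. Their inverses are therefore uniformly bounded. In particular, as long as $x_k\in\Omega$, the vectors $d_k$ and $s_k$ exist and are unique, and $d_k$ is bounded independently of $k$. If $d_k=0$, then $x_k$ is a KKT point by (2.1). We suppose henceforth that this never happens.

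**Proposition 3.1.** *The arc search always terminates, the iterates stay in $\Omega$, the sequence $\{W_k\}$ is nonincreasing, and*

$$w(x_{k+1})\le W_k-\alpha\sigma_1t_k\|d_k\|^2,\qquad \|x_{k+1}-x_k\|\le2\|d_k\|. \tag{3.1}$$

*On any set of indices where $\|d_k\|$ is bounded away from zero, so is $t_k$.*

*Proof.* Suppose $x_k\in\Omega$. By (2.1), A4 and A5,

$$\Delta_k=\langle d_k,H_kd_k\rangle+r\|h_k\|_1-\langle\lambda_k,h_k\rangle\ge\sigma_1\|d_k\|^2 .$$

The derivatives of $f$ and $h$ are uniformly continuous on bounded sets, and $\|\tilde d_k\|\le\|d_k\|$ is bounded. Hence (2.3) gives

$$w(x_k+td_k+t^2\tilde d_k)\le w(x_k)-t\Delta_k+t\,\eta(t),$$

where $\eta$ does not depend on $k$ and $\eta(t)\to0$ as $t\downarrow0$. So (2.5) holds whenever $\eta(t)\le(1-\alpha)\sigma_1\|d_k\|^2$. This proves termination and the last assertion. The inequalities (3.1) now follow from Steps 2 and 3. They give $w(x_{k+1})\le W_{k+1}\le W_k$, and by induction $x_{k+1}\in\Omega$. □

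**Theorem 3.2.** *Under A1–A5, $d_k\to0$, the sequence $\{w(x_k)\}$ converges, and every accumulation point of $\{x_k\}$ is a KKT point.*

*Proof.* Let $W_\infty=\lim W_k$, which is finite by A2. If $d_k\not\to0$, choose a subsequence along which $(x_{k+i},d_{k+i})\to(\bar x_i,\bar d_i)$ for $i=0,\dots,N+1$, with $\bar d_0\neq0$. For $i\le N$, Proposition 3.1 shows that

$$w(\bar x_{i+1})<W_\infty\ \text{ if }\bar d_i\ne0,\qquad \bar x_{i+1}=\bar x_i\ \text{ if }\bar d_i=0 .$$

By induction, $w(\bar x_1),\dots,w(\bar x_{N+1})$ are all less than $W_\infty$. But their maximum is $\lim W_{k+N+1}=W_\infty$, a contradiction.

Thus $d_k\to0$, and $x_{k+1}-x_k\to0$. As $w$ is uniformly continuous on $\Omega$, we get $W_k-w(x_k)\to0$. The last claim follows by passing to the limit in (2.1), using A4 and A5. □

### 3.2. Superlinear convergence.

Let $x^*$ be an accumulation point of $\{x_k\}$ and $\lambda^*$ its multiplier. Split the gap $\phi(x)=w(x)-w(x^*)$ as $\phi=\ell+p$, where

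$$\ell(x)=f(x)+\langle\lambda^*,h(x)\rangle-f(x^*),\qquad p(x)=r\|h(x)\|_1-\langle\lambda^*,h(x)\rangle .$$

Write $A_*=A(x^*)$, and let $P_k$ and $P_*$ be the orthogonal projectors onto $\ker A_k$ and $\ker A_*$. From here on we add the remaining hypotheses of [12], with $C^2$ in place of $C^3$.

**A6.** $f$ and $h$ are of class $C^2$.

**A7.** $\gamma:=r-\|\lambda^*\|_\infty>0$, and $G:=\nabla^2\ell(x^*)$ is positive definite on $\ker A_*$.

**A8.** $P_k(H_k-G)P_kd_k=o(\|d_k\|)$.

Note that $\ell(x^*)=0$, $\nabla\ell(x^*)=0$ and $p(x)\ge\gamma\|h(x)\|$.

**Lemma 3.3.** *There are $c,C>0$ such that, for $x$ near $x^*$,*

$$c\left(\|x-x^*\|^2+\|h(x)\|\right)\le\phi(x)\le C\left(\|x-x^*\|^2+\|h(x)\|\right).$$

*Proof.* The upper bound is clear from $\phi=\ell+p$. For the lower bound, $G+\rho A_*^TA_*$ is positive definite for some $\rho>0$ (cf. [4]). Indeed, there would otherwise be unit vectors $v_j$ with $\langle v_j,Gv_j\rangle+j\|A_*v_j\|^2\le0$, and any of their accumulation points would violate A7. This matrix is the Hessian of $\ell+\frac\rho2\|h\|^2$ at its critical point $x^*$. Hence, for some $c'>0$ and $x$ near $x^*$,

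$$\ell(x)+\tfrac\rho2\|h(x)\|^2\ge c'\|x-x^*\|^2,\qquad p(x)-\tfrac\rho2\|h(x)\|^2\ge\tfrac\gamma2\|h(x)\| .$$

Add the two inequalities. □

**Proposition 3.4.** *We have $x_k\to x^*$.*

*Proof.* By Theorem 3.2, $\phi(x_k)$ converges, and its limit must be $\phi(x^*)=0$. Fix a small $\varepsilon>0$. For large $k$, Lemma 3.3 excludes $x_k$ from the shell $\varepsilon\le\|x-x^*\|\le2\varepsilon$, and $\|x_{k+1}-x_k\|<\varepsilon$. The iterates visit the ball $\|x-x^*\|<\varepsilon$ infinitely often, and eventually they cannot leave it. □

Put $e_k=x_k-x^*$ and $\phi_k=\phi(x_k)$. Since $d_k\ne0$, we have $e_k\ne0$, so $\phi_k>0$ for large $k$. With $\delta_k=\sqrt{\phi_k}$, Lemma 3.3 gives

$$e_k=O(\delta_k),\qquad h_k=O(\delta_k^2),\qquad\delta_k\to0. \tag{3.2}$$

**Lemma 3.5.**

*(i) $d_k=O(\|e_k\|)$; both $h(x_k+d_k)$ and $s_k$ are $O(\|d_k\|^2)$; and $h(x_k+d_k+s_k)=O(\|d_k\|^3)$.*

*(ii) $e_k+d_k=o(\delta_k)$.*

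*Proof.* (i) If $\tilde\lambda_k$ is the multiplier of (2.2), the optimality conditions of the two quadratic programs give

$$M(x_k,H_k)\begin{pmatrix}d_k\\ \lambda_k-\lambda^*\end{pmatrix}=-\begin{pmatrix}\nabla\ell(x_k)\\ h_k\end{pmatrix},\qquad M(x_k,H_k)\begin{pmatrix}s_k\\ \tilde\lambda_k-\lambda_k\end{pmatrix}=-\begin{pmatrix}0\\ h(x_k+d_k)\end{pmatrix}. \tag{3.3}$$

The first right-hand side is $O(\|e_k\|)$. The second is $O(\|d_k\|^2)$, because $h_k+A_kd_k=0$. Since the inverses are bounded, the estimates for $d_k$ and $s_k$ follow. Finally,

$$h(x_k+d_k+s_k)=h(x_k+d_k)+A_ks_k+O(\|d_k\|\,\|s_k\|),$$

and the first two terms on the right cancel.

(ii) Let $z_k=e_k+d_k$. By (i) and (3.2), $d_k$ and $z_k$ are $O(\delta_k)$. First,

$$A_kz_k=A_ke_k-h_k=O(\|e_k\|^2)=o(\delta_k).$$

Next, $(I-P_k)d_k=-A_k^T(A_kA_k^T)^{-1}h_k=O(\delta_k^2)$, so A8 implies $P_k(H_k-G)d_k=o(\delta_k)$. The top row of the first system in (3.3) gives $P_kH_kd_k=-P_k\nabla\ell(x_k)$. Therefore

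$$P_kGd_k=-P_k\nabla\ell(x_k)+o(\delta_k)=-P_kGe_k+o(\delta_k),$$

that is, $P_kGz_k=o(\delta_k)$. Since $A_k\to A_*$, $P_k\to P_*$ and $z_k=O(\delta_k)$, we obtain

$$(A_*z_k,\ P_*Gz_k)=o(\delta_k).$$

The linear map $z\mapsto(A_*z,P_*Gz)$ is injective by A7, because a vector in its kernel satisfies $z=P_*z$ and $\langle z,Gz\rangle=0$. Hence $z_k=o(\delta_k)$. □

We can now prove (1.1) and the acceptance inequality. Let

$$V_k=W_k-w(x^*)=\max_{0\le i\le N}\phi_{k-i}\qquad(k\ge N).$$

**Proposition 3.6.** *For each $k$, let $y_k$ be either $x_k+d_k$ or $x_k+d_k+s_k$. Then*

*(i) $\phi(y_k)=O(\|e_k\|^2)$ and $\|y_k-x^*\|^2=o(\phi_k)$;*

*(ii) $\phi(x_k+d_k+s_k)=o(\phi_k)$;*

*(iii) there is $\kappa>0$ such that $W_k-\alpha\Delta_k\ge w(x^*)+\kappa V_k$ for all large $k$.*

*Proof.* By Lemma 3.5 and (3.2), $y_k-x^*$ is both $O(\|e_k\|)$ and $o(\delta_k)$. Also $h(y_k)=O(\|e_k\|^2)$ and $h(x_k+d_k+s_k)=O(\delta_k^3)$. Lemma 3.3 turns these estimates into (i) and (ii).

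For (iii), we have $\nabla\ell(x_k)=Ge_k+o(\delta_k)$ and $d_k=-e_k+o(\delta_k)$, so

$$-\langle\nabla\ell(x_k),d_k\rangle=\langle e_k,Ge_k\rangle+o(\phi_k)=2\ell(x_k)+o(\phi_k).$$

Using $A_kd_k=-h_k$, and then $p\ge0$, we find

$$\Delta_k=p(x_k)-\langle\nabla\ell(x_k),d_k\rangle=p(x_k)+2\ell(x_k)+o(\phi_k)\le(2+o(1))\,\phi_k. \tag{3.4}$$

As $\phi_k\le V_k$, any $\kappa\in(0,1-2\alpha)$ will do. □

By (iii), trial points whose gap is $o(V_k)$ eventually pass the test for a unit step. We apply this twice.

**Theorem 3.7.** *Under A1–A8, for any $N\ge0$, we have $t_k=1$ for all large $k$, and*

$$\|x_{k+2}-x^*\|=o(\|x_k-x^*\|),\qquad\|x_{k+1}-x^*\|=O(\|x_k-x^*\|).$$

*Proof.* Suppose Step 3 is entered with $k$ large. Then $\tilde d_k=s_k$ by Lemma 3.5(i), and (2.5) holds at $t=1$ by Proposition 3.6(ii) and (iii). So for all large $k$, $t_k=1$ and $x_{k+1}$ is one of the two points $y_k$. Proposition 3.6(i) becomes

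$$\phi_{k+1}=O(\|e_k\|^2),\qquad\|e_{k+1}\|^2=o(\phi_k). \tag{3.5}$$

Hence $\|e_{k+2}\|^2=o(\phi_{k+1})=o(\|e_k\|^2)$ and, by (3.2), $\|e_{k+1}\|^2=O(\phi_{k+1})=O(\|e_k\|^2)$. □

**Theorem 3.8.** *Under A1–A8, if $N\ge1$, then (2.4) holds for all large $k$. Thus only finitely many corrections are computed.*

*Proof.* By Proposition 3.6(i), (3.5) and $\phi_{k-1}\le V_k$,

$$\phi(x_k+d_k)=O(\|e_k\|^2)=o(\phi_{k-1})=o(V_k).$$

Proposition 3.6(iii) now gives (2.4). □

**Remark.** The proof in [12] shows that (2.4) eventually holds with the single value $w(x_{k-3})$ in place of $W_k$. This follows here too. By Proposition 3.6(i), (3.2), (3.4) and (3.5),

$$\phi(x_k+d_k)+\alpha\Delta_k=O(\phi_k)=O(\|e_{k-1}\|^2)=o(\phi_{k-2}),$$

and $\phi_{k-2}=O(\|e_{k-3}\|^2)=O(\phi_{k-3})$. So either $w(x_{k-2})$ or $w(x_{k-3})$ may be used.

## 4. Two examples.

The examples are not needed for the proof. Both concern the problem in $x=(u,v)$

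$$\min\ \tfrac12u^2\quad\text{s.t.}\quad v-u^2=0,$$

for which $x^*=0$, $\lambda^*=0$ and $G=\operatorname{diag}(1,0)$. Take $r=9$ and

$$H_k=(1-\theta_k)^{-1}G+A_k^TA_k,\qquad 0\le\theta_k\le\tfrac12,\quad\theta_k\to0 .$$

The first component of $d_k$ is $a_k=-(1-\theta_k)u_k$, and

$$\lambda_k=h_k,\qquad s_k=(0,a_k^2),\qquad h(x_k+td_k)=(1-t)h_k-t^2a_k^2,\qquad\Delta_k=9|h_k|+(1-\theta_k)u_k^2 .$$

In both examples $0<u_k\le1$ and $0\le h_k\le\frac19$, and A1–A8 hold.

**Example 4.1** (one merit value is not enough). Let $N=0$, $x_0=(1,1)$ and $\theta_k=1/(k+2)$. If $h_k=0$ and $0<u_k\le1$, then

$$w(x_k+d_k)\ge9a_k^2>\tfrac12u_k^2=W_k,$$

so (2.4) fails. Since $\|s_k\|\le|a_k|\le\|d_k\|$, the correction is used. The corrected point is feasible and has first component $\theta_ku_k$. It is accepted, because it lowers $w$ by $\frac12(1-\theta_k^2)u_k^2\ge\alpha\Delta_k$. By induction, a correction is computed at every iteration. Theorem 3.8 is thus false for $N=0$.

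**Example 4.2** (the correction cannot be omitted). Let $N=3$, $\beta=0.1$, $\theta_k=0$ and $x_0=(1,\frac{10}9)$, and alter Step 3 so that $\tilde d_k=0$ always. Suppose that $u_j=0.9^j$ and $h_j=u_j^2/9$ for $j\le k$. Then $w(x_j)=1.5u_j^2$, and the unit step is rejected because

$$W_k\le1.5\,(0.9)^{-6}u_k^2<9u_k^2=w(x_k+d_k).$$

The step $t=0.1$ gives $u=0.9u_k$ and $h=0.09u_k^2=u^2/9$. It is accepted, since it lowers $w$ by $0.285u_k^2$ while $\alpha t\Delta_k<0.1u_k^2$. Hence $t_k=0.1$ for every $k$, and convergence is only linear.

## 5. Concluding remarks.

With $N=3$, Theorems 3.2, 3.7 and 3.8 contain the three theorems of [12], namely its Theorems 3.3, 3.7 and 3.8. The proof also separates the roles of the two devices in the algorithm. The correction guarantees that a unit step is taken near the solution. The memory then lets the next step pass uncorrected.

The gap is the convenient scale because A8 says nothing about how $H_k$ acts on the normal component of $d_k$. That component can leave an error of order $\|h_k\|$ in the next iterate. Such an error need not be small relative to $\|x_k-x^*\|$, which is why an analysis based on distances must wait two steps. It is always small relative to $\sqrt{\phi_k}$, so one previous merit value suffices.
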